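\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Can the red-blue pebble game be played online?\\[4pt]
\large Competitive zero-in paging with free recomputation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Peserico and Scquizzato recently showed that, once newly computed data are no longer charged a cold miss, no online paging algorithm is competitive, however large its memory. But computed data can be computed again, and the Hong-Kung pebble game, to which the corrected accounting goes back, allows this at no cost. We show that competitiveness then returns, \emph{even against an optimum that knows the future and recomputes too}. Let the operations of a deterministic program be revealed one at a time, in an order that both sides must respect, and charge only for loads. A randomized online algorithm with memory $O(h)$ is then $O(\log h)$-competitive against the offline optimum with memory $h$, on every fixed computation, whatever its size or shape.

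Against an adaptive online adversary the optimal ratio is $\Theta(\log h)$: memory $O(h\log h)$ achieves it, and no amount of memory improves its order. Against an oblivious adversary the ratio is $\Omega(\log\log h)$ with any memory; if stores are charged as well, it lies between $\Omega(h)$ and $O(h\log h)$. Our upper bounds concern I/O and memory alone: they place no limit on the time spent recomputing, or on the bookkeeping of the online algorithm.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This work proves a counterpart of the Sleator-Tarjan theorem for the Hong-Kung model of I/O, in which new data are born in memory and old data may be recomputed rather than fetched. Section~\ref{sec:background} reviews the two models and the negative result of~\cite{PS26} that prompts the question. Section~\ref{sec:model} defines the online game: operations are repeatable and first executed in program order, only loads are charged, and recomputation and bookkeeping are free and unlimited. Section~\ref{sec:cert} introduces \emph{certificates}, which describe what an adversary with memory $h$ might be holding. Section~\ref{sec:log} gives a randomized algorithm with memory $O(h\log h)$ that is $O(\log h)$-competitive against adaptive online adversaries. Section~\ref{sec:linear} obtains the same ratio with memory $O(h)$ against oblivious adversaries, and deduces the existence of a deterministic $O(\log^2h)$-competitive algorithm with memory $O(h\log h)$. Section~\ref{sec:lower} shows that the bound of Section~\ref{sec:log} is tight even with arbitrary resource augmentation, and that oblivious adversaries also rule out a constant ratio. Section~\ref{sec:stores} determines the ratio against oblivious adversaries, up to a factor $O(\log h)$, when stores are charged too. Finally, Section~\ref{sec:end} discusses what these results do and do not say about paging and the Ideal Cache.

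\section{Paging and pebbling}
\label{sec:background}
Sleator and Tarjan~\cite{ST85} proved that LRU with memory $k$ incurs at most $\frac{k}{k-h+1}$ times the faults of the optimal offline algorithm LFD with memory $h$, up to an additive constant. Their theorem is the standard justification for the Ideal Cache of cache-oblivious algorithms~\cite{FLPR}. Peserico and Scquizzato~\cite{PS26} observed that it depends on charging for the first access to every page, even a page just computed. In their \emph{zero-in} model that access is free, and no online algorithm has a bounded ratio for any $k$, even with randomization. A beam search is a counterexample: the offline algorithm keeps just the few candidates that will be expanded, while the online one cannot tell them from the rest. They ask whether this can be mitigated without incorrect assumptions.

As they note, the right accounting was already present in the red-blue pebble game of Hong and Kung~\cite{HK81}. That game also has a second feature which paging dropped: a value may be recomputed whenever its operands are in memory. We restore both features. It is far from clear that this helps the online algorithm, since the adversary gains the same power. With $h$ well-chosen values it can now serve, without a single fault, requests to arbitrarily many old pages, and those $h$ values need not appear among the requests. The online algorithm must find them, or substitutes for them, in a graph of unbounded size. It must also keep the recomputations within its memory.

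We know of no earlier competitive algorithm for this game. The closest work charges for recomputation itself. Bern et al.~\cite{BGRS} study the online placement of checkpoints along a single chain. Kirisame et al.~\cite{DTR} study online rematerialization of tensors, with an upper bound for linear networks and a lower bound against an optimum that may reorder the program. Blelloch and Harper~\cite{BH13} give a cache model with free allocation, implemented by garbage collection; it exploits data being unreachable, rather than being unused in the future. Our problem also resembles the online cut problems of~\cite{AAABN}, whose ratios grow with the size of the graph. Here that size is the length of the computation, on which a competitive ratio must not depend.

We borrow several techniques: region growing~\cite{LR99,GVY96} in Lemma~\ref{lem:fine}; the combination of minimax and independent sampling used for stable lotteries~\cite{CJMW} in Lemma~\ref{lem:coarse}; the rule of evaluating the most demanding operand first~\cite{SU70} in Lemma~\ref{lem:ready}; and the derandomization of~\cite{BBKTW} in Corollary~\ref{cor:det}. The lower bounds of Section~\ref{sec:lower} adapt those of Meyerson~\cite{Mey05} for the parking permit problem.

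\section{Online pebbling}
\label{sec:model}
A request sequence builds a directed acyclic graph whose nodes occupy one page each. Every request either names an existing node or reveals a new one. A new node is either an \emph{input}, or a \emph{computed} node with a (possibly empty) set of existing nodes as its \emph{operands}. An algorithm with memory $k$ starts with an empty memory and never holds more than $k$ nodes. It serves each request by a finite sequence of moves on the revealed nodes, ending with the requested node in memory. The moves are:
\begin{itemize}
\item \emph{load} an input or a previously computed node, at cost $1$;
\item \emph{compute} a computed node whose operands are all in memory, at cost $0$;
\item \emph{evict} a node, at cost $0$.
\end{itemize}
In particular, a new computed node must be computed when it is revealed. This is the red-blue pebble game, with first computations in program order and with stores free, as in zero-in paging. Throughout, $h\ge4$ is the memory of the adversary, and every node has fewer than $h$ operands (otherwise the adversary could not compute it).

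An online algorithm knows $h$ and the past requests. It is \emph{$\rho$-competitive against oblivious adversaries} if, on every fixed sequence, its expected cost is at most $\rho\cdot OPT+a$. Here $OPT$ is the least cost of serving the sequence with memory $h$, recomputation allowed, and $a$ does not depend on the sequence. An \emph{adaptive online adversary}~\cite{BBKTW} instead chooses each request after seeing the algorithm's earlier moves, and serves it with its own memory $h$ before the algorithm responds. It stops after a bounded number of requests. The ratio against such adversaries is defined with the adversary's expected cost in place of $OPT$.

A deterministic program that updates pages in place fits this model if each version of a page, and of the processor state, is a node. The first version of a zero-in page is a computed node without operands. LFD then yields a pebbling of the same cost with $O(1)$ more memory, so up to that slack our benchmark is at least as demanding as that of~\cite{PS26}. Data that cannot be reproduced, such as data received from another process, must however be treated as inputs.

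It is convenient to dispose of new computed nodes once and for all. Our algorithms replace the request revealing such a node $v$ by one request for each operand, keep the operands in $h$ reserved slots, and then compute $v$. The adversary holds all these operands just before it first computes $v$. Assign its moves up to that moment to the first of the new requests, and defer its remaining moves until after the last. It then serves the modified sequence at no greater cost. Thus, in Sections~\ref{sec:cert}--\ref{sec:linear}, every request names a \emph{known} node, meaning a revealed input or a node already computed. Known nodes can be loaded, and their operands are known.

\section{Certificates}
\label{sec:cert}
An \emph{$(S,s)$-pebbling} starts with the set $S$ in memory, never evicts a node of $S$, makes no loads, and never holds more than $s$ nodes outside $S$. Let $[S]_s$ be the set of nodes held at some time by some $(S,s)$-pebbling. It contains $S$, and grows with $S$ and $s$. Repeating an algorithm's moves outside a set that is kept in memory gives the following.

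\begin{lemma}
\label{lem:replay}
If an algorithm with memory $h$ begins an interval holding $M$, and loads only nodes of $L$ during it, then every node it holds during the interval lies in $[M\cup L]_h$.
\end{lemma}

Say that a set $B$ \emph{shields} a set $U$ if every node of $U\setminus B$ is a computed node with all its operands in $U$. For example, $S$ shields $[S]_s$. A pebbling can be cut off along a shield without needing more space:

\begin{lemma}
\label{lem:restrict}
If $B$ shields $U$ and $Y=[A]_h$, then $Y\cap U\subseteq[A']_h$, where $A'=(A\cap U)\cup(B\cap(Y\setminus A))$.
\end{lemma}
\begin{proof}
Take an $(A,h)$-pebbling reaching a node of $U$. Start instead from $A'$, and keep only the moves on nodes of $U\setminus A'$. By induction, each node of $U$ held by the old pebbling is held by the new one. Indeed, a node of $U\setminus A'$ that the old pebbling computes lies in $Y\setminus A$, hence not in $B$. Its operands are therefore in $U$, and the move is legal in the new pebbling. Every node held outside $A'$ was held outside $A$, so there are at most $h$ of them.
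\end{proof}

Our algorithms maintain a \emph{state} $(S,s)$ with $s\ge h$: they hold $S$, and reserve $s$ further slots for recomputation. They can thus serve any request in $[S]_s$ for free.

\begin{definition}
A set $G$ is \emph{ready} in state $(S,s)$ if $|G|\le s-h$ and some $(S,s)$-pebbling holds all of $G$ at once. A \emph{certificate} for a set of nodes $R$ is a pair $(G,L)$ such that $G$ is ready and $R\subseteq[S\cup G\cup L]_h$. Its \emph{size} is $|L|$. The \emph{rank} of $R$ is the least size of a certificate for $R$.
\end{definition}

Informally, $G\cup L$ is what the adversary might be holding: $G$ is the part that we can already reproduce, and $L$ the part that we still lack. Progress consists in transferring nodes from $L$ to $G$. Part (iii) below shows that each transfer takes only one more slot, although recomputing a single node may take $h$ or more.

\begin{lemma}
\label{lem:ready}
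Let $G$ be ready in $(S,s)$. Then:
\begin{itemize}
\item[(i)] every subset of $G$ is ready in every state $(S',s')$ with $S'\supseteq S$ and $s'\ge s$;
\item[(ii)] $[S\cup G\cup D]_h\subseteq[S\cup D]_s$ for every set $D$;
\item[(iii)] if $P\subseteq[S]_s$, then $G\cup P$ is ready in $(S,s+|P|)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is immediate. For (ii), hold $S\cup D$, gather $G$, and evict everything else; at least $h$ slots remain. For (iii), first compute the nodes of $P$ one after another, keeping each in a slot of its own, and then gather $G$ in the other $s$ slots.
\end{proof}

The known nodes are closed under taking operands. Hence, for sets of known nodes, none of these notions depends on nodes revealed later, and deleting the unknown nodes from a certificate for known requests leaves a certificate. Our algorithms consider only the finitely many certificates made of known nodes. The two distributions they use, from Lemmas~\ref{lem:fine} and~\ref{lem:coarse}, can thus be found online by enumeration and linear programming.

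\section{A logarithmic competitive ratio}
\label{sec:log}
In ordinary paging, a miss on a page that the adversary holds tells us exactly what to fetch. Here a miss may have arbitrarily many explanations. The next lemma shows that $O(\log m)$ loads make constant expected progress on \emph{each} explanation of size at most $m$. Write $\lambda(m)=\lceil\ln(6m)\rceil$ for integers $m\ge1$.

\begin{lemma}
\label{lem:fine}
Let $(S,s)$ be a state, $X=[S]_s$, and $v\notin X$ a known node. There is a random set $D$ of known nodes with $\E|D|\le3\lambda(m)$ such that
\begin{equation*}
\E\,|L\cap[S\cup D]_s|\ge\tfrac1{12}
\end{equation*}
for every certificate $(G,L)$ for $\{v\}$ with $|L|\le m$ and $L\cap X=\emptyset$.
\end{lemma}
\begin{proof}
Work in the graph of known nodes. If there is no such certificate, take $D=\emptyset$. Otherwise, the distributions with $\E|D|\le3\lambda(m)$ form a polytope. By the minimax theorem it suffices to fix a distribution $\nu$ on the certificates, and achieve the bound on average over $(G,L)\sim\nu$, drawn independently of $D$.

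Let $Y=[S\cup G\cup L]_h$. For $u\notin X$ put $p(u)=\Pr[u\in Y]$ and $q(u)=\Pr[u\in L]$. For $0<\theta\le1$ define
\begin{align*}
U_\theta&=X\cup\{u\notin X: p(u)\ge\theta\}, & W(\theta)&=\E|L\cap U_\theta|=\sum_{u\in U_\theta\setminus X}q(u),\\
B_\theta&=\{u\notin X: p(u)-q(u)<\theta\le p(u)\}, & b(\theta)&=|B_\theta|.
\end{align*}
The set $S\cup B_\theta$ shields $U_\theta$. For nodes of $X$ this holds because $S$ shields $X$. Any other node of $U_\theta\setminus B_\theta$ lies in $Y\setminus L$ with probability at least $\theta$. Since $S\cup G\subseteq X$, on that event it is a computed node with all its operands in $Y$. Each operand therefore belongs to $U_\theta$.

Draw a second, independent certificate $(G',L')\sim\nu$, let $Y'=[S\cup G'\cup L']_h$, and put
\begin{equation*}
D_\theta=B_\theta\cup(L'\cap U_\theta).
\end{equation*}
Lemmas~\ref{lem:restrict} and~\ref{lem:ready}(ii) give $Y'\cap U_\theta\subseteq[S\cup G'\cup D_\theta]_h\subseteq[S\cup D_\theta]_s$. As $v\in Y'\cap U_\theta$ and $v\notin X$, the set $D_\theta$ is never empty. Thus
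\begin{gather}
1\le\E|D_\theta|\le b(\theta)+W(\theta),\label{eq:cost}\\
\E\,|L\cap[S\cup D_\theta]_s|\ge\sum_{u\in U_\theta\setminus X}q(u)p(u)\ge\theta\,W(\theta).\label{eq:gain}
\end{gather}

It remains to choose $\theta$. A node $u$ belongs to $B_t$ for $t$ in an interval of length $q(u)$ ending at $p(u)$, so $\int_\theta^1b(t)\,dt\le W(\theta)$. The function $W$ is nonincreasing and at most $m$. Integrating~\eqref{eq:cost} over $[\frac12,1]$ then gives $\frac12\le\frac32W(\frac12)$, that is, $W(\frac12)\ge\frac13$. For $\frac14\le\theta\le\frac12$ let
\begin{equation*}
V(\theta)=\tfrac13+\int_\theta^{1/2}b(t)\,dt\le2W(\theta)\le2m.
\end{equation*}
Since $\int_{1/4}^{1/2}\frac{b(\theta)}{V(\theta)}\,d\theta=\ln(3V(\frac14))\le\lambda(m)$, some $\theta\in[\frac14,\frac12]$ satisfies
\begin{equation*}
b(\theta)\le4\lambda(m)V(\theta)\le8\lambda(m)W(\theta).
\end{equation*}
For this $\theta$, let $D=D_\theta$ with probability $\frac1{3W(\theta)}\le1$, and $D=\emptyset$ otherwise. By~\eqref{eq:cost}, $\E|D|\le\frac{8\lambda(m)+1}3\le3\lambda(m)$. By~\eqref{eq:gain}, the expected gain is at least $\frac\theta3\ge\frac1{12}$.
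\end{proof}

Let $F(m)=52\,m\lambda(m)$. The procedure \textsc{Explore}$(m)$ makes a series of \emph{attempts}, all from the same initial state. During an attempt, a request in $[S]_s$ is served by recomputation. Any other request $v$ is a \emph{miss}. The procedure then loads $v$ into a temporary slot, draws $D$ as in Lemma~\ref{lem:fine}, and adds $1+|D|$ to the attempt's \emph{bill}, which starts at zero.
\begin{itemize}
\item If the bill is at most $2F(m)$, it loads $D$ and moves to state $(S\cup D,s+1)$.
\item Otherwise it \emph{abandons} the attempt and restores the initial state by evictions. A new attempt begins with the next request.
\end{itemize}
An attempt costs at most $2F(m)+1$, and increases $|S|+s$ by at most $2F(m)$.

\begin{lemma}
\label{lem:attempt}
Let $v_1,v_2,\dots$ be the requests from the start of an attempt, and $\tau$ a bounded random integer. Suppose that for each $t\le\tau$ there is a certificate $(G_t,L_t)$ for $\{v_t\}$ in the initial state, made of known nodes, with $|L_t|\le m$ and $L_1\subseteq L_2\subseteq\cdots$. Suppose also that this certificate and the event $t\le\tau$ are determined before the algorithm responds to $v_t$. Then the attempt is abandoned at one of $v_1,\dots,v_\tau$ with probability at most $\frac12$.
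\end{lemma}
\begin{proof}
Consider the misses of the attempt up to $v_\tau$, treating a final, unloaded draw as if it were loaded. Write $X=[S]_s$ for the current state. We maintain a set $P\subseteq L_t\cap X$, initially empty, such that $G\cup P$ is ready in the current state whenever $G$ is ready in the initial one. There are two kinds of misses.

If $P\ne L_t\cap X$, add one more node of $L_t\cap X$ to $P$. The miss increases $s$ by one, so Lemma~\ref{lem:ready} preserves the invariant. There are at most $m$ misses of this kind.

If $P=L_t\cap X$, then $(G_t\cup P,L_t\setminus X)$ is a certificate for $\{v_t\}$ in the current state, and Lemma~\ref{lem:fine} applies to it. Conditionally on the past, the draw increases $|L_t\cap X|$ by at least $\frac1{12}$ in expectation. This quantity never decreases and never exceeds $m$. Hence there are at most $12m$ misses of this kind in expectation.

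The expected bill up to $v_\tau$ is thus at most $13m(1+3\lambda(m))\le F(m)$, and Markov's inequality completes the proof.
\end{proof}

\begin{theorem}
\label{thm:adaptive}
In online pebbling with only loads charged, there is a randomized algorithm with memory $O(h\log h)$ that is $O(\log h)$-competitive against adaptive online adversaries with memory $h$.
\end{theorem}
\begin{proof}
Run \textsc{Explore}$(2h)$ from the state $(\emptyset,h)$. With the temporary and reserved slots, this takes memory at most $2F(2h)+2h+1$.

Condition on the history up to the start of an attempt. Let $L_t$ consist of the nodes the adversary holds at that point, and those it loads while serving $v_1,\dots,v_t$. Let $\tau$ be the last $t$ by which it has made at most $h$ such loads ($\tau=0$ if there is none). By Lemma~\ref{lem:replay}, $(\emptyset,L_t)$ is a certificate for $\{v_t\}$, of size at most $2h$ when $t\le\tau$. By Lemma~\ref{lem:attempt}, the probability that the attempt is abandoned with the adversary having paid at most $h$ during it is at most $\frac12$.

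If $N$ attempts are started, at least $N-1$ are abandoned. The adversary's expected cost is therefore at least $h(\frac12\E N-1)$, while the algorithm's is at most $(2F(2h)+1)\E N$. This gives ratio $O(\log h)$, with additive constant $O(h\log h)$.
\end{proof}

\section{Constant resource augmentation}
\label{sec:linear}
\textsc{Explore} keeps everything it draws, so its logarithm appears in the memory as well as in the cost. To remove it from the memory, we run \textsc{Explore} only on stretches of rank about $h/\log h$ or less, and discard what it loaded after each. In exchange, we use the rank of the stretch to make progress in bulk.

\begin{lemma}
\label{lem:coarse}
Let $R$ be a set of known nodes with rank at least $r$ in state $(S,s)$, and let $K,m\ge1$ be integers. There is a random set $D$ of at most $Km$ known nodes such that
\begin{equation*}
\E\,|L\cap[S\cup D]_s|\ge\frac{K}{K+1}\,r
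\end{equation*}
for every certificate $(G,L)$ for $R$ of size at most $m$.
\end{lemma}
\begin{proof}
As in Lemma~\ref{lem:fine}, we may assume that such certificates exist, and by minimax need only respond to a distribution $\nu$ on them. Draw $(G_0,L_0),\dots,(G_K,L_K)$ independently from $\nu$. The first plays the role of $(G,L)$, and $D=L_1\cup\dots\cup L_K$.

Put $X=[S]_s$, $A_i=S\cup G_i\cup L_i$ and $Y_i=[A_i]_h$. Starting from $U_{-1}=X$ and $B_{-1}=\emptyset$, define
\begin{equation*}
U_i=U_{i-1}\cup Y_i,\qquad B_i=\bigl(B_{i-1}\setminus(Y_i\setminus A_i)\bigr)\cup(L_i\setminus U_{i-1}).
\end{equation*}
By induction $S\cup B_i$ shields $U_i$. Indeed, the nodes of $Y_i\setminus A_i$ are computed nodes with their operands in $Y_i$, and the only other new nodes are those of $A_i\setminus U_{i-1}=L_i\setminus U_{i-1}$.

For $i\ge1$ we have $R\subseteq Y_i\cap U_{i-1}$. By Lemma~\ref{lem:restrict}, pairing $G_i$ with $(L_i\cap U_{i-1})\cup(B_{i-1}\cap(Y_i\setminus A_i))$ gives a certificate for $R$. Its size is at least $r$, so
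\begin{equation*}
|B_i|\le|B_{i-1}|+|L_i|-|L_i\cap U_{i-1}|-|B_{i-1}\cap(Y_i\setminus A_i)|\le|B_{i-1}|+|L_i|-r.
\end{equation*}
Since $|B_0|\le|L_0|$, it follows that $|B_K|\le\sum_{i=0}^K|L_i|-Kr$.

Let $Z_i$ be the set of nodes of $L_i$ that lie neither in $X$ nor in any $Y_j$ with $j\ne i$. The sets $Z_i$ are disjoint subsets of $B_K$, so $\sum_{i=0}^K|L_i\setminus Z_i|\ge Kr$. By symmetry, $\E|L_0\setminus Z_0|\ge\frac K{K+1}r$. Finally, Lemma~\ref{lem:ready}(ii) gives $L_0\setminus Z_0\subseteq X\cup Y_1\cup\dots\cup Y_K\subseteq[S\cup D]_s$.
\end{proof}

\begin{theorem}
\label{thm:linear}
In online pebbling with only loads charged, there is a randomized algorithm with memory $O(h)$ whose expected cost on every fixed request sequence is $O(\log h)\cdot OPT+O(h\log h)$.
\end{theorem}
\begin{proof}
Let $m_0$ be the power of two with $2h\le m_0<4h$, and set
\begin{equation*}
K_j=2^{j+1},\qquad m_{j+1}=m_j/K_j,\qquad\text{so that}\qquad m_j=m_0\,2^{-j(j+1)/2}.
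\end{equation*}
Let $J$ be the first index with $m_J\le m_0/\log_2m_0$. As $m_0\ge8$, $m_J$ is a positive integer. Moreover $2^{J(J-1)/2}<\log_2m_0$ and $2J\le\frac{J(J-1)}2+3$, so $4^J=O(\log h)$.

\emph{The algorithm.} A \emph{level-$j$ run} starts from some state. It lasts until the set of its requests has rank greater than $m_j$ in that initial state. The request at which this happens \emph{closes} the run, and is served by a direct load. The run then ends, together with any deeper runs in progress, and its initial state is restored. A request that would close several runs is handled by the outermost one.

A level-$J$ run serves its other requests by \textsc{Explore}$(m_J)$. A level-$j$ run with $j<J$ serves them by consecutive level-$(j+1)$ runs, each started from the current state $(S,s)$. When one of these is closed, its request set has rank greater than $m_{j+1}$ in $(S,s)$. The level-$j$ run then makes a \emph{purchase}: it draws $D$ as in Lemma~\ref{lem:coarse} with $r=m_{j+1}$, $m=m_j$ and $K=K_j$, loads $D$, and moves to $(S\cup D,s+m_j)$. After every $K_j(K_j+1)$ purchases it \emph{resets} to its initial state. The whole algorithm consists of consecutive level-$0$ runs from $(\emptyset,h)$.

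\emph{Memory.} A level-$j$ purchase increases $|S|+s$ by at most $(K_j+1)m_j$. At all times, then,
\begin{equation*}
|S|+s\le h+\sum_{j<J}K_j(K_j+1)^2m_j+2F(m_J)=O(h),
\end{equation*}
because $\sum_j8^j2^{-j(j+1)/2}$ converges and $m_J\le m_0/\log_2m_0$.

\emph{Cost.} Let $C_j$ be the supremum of the expected cost of a level-$j$ run, over all initial states and fixed request sequences. Cutting a run short can only lower its cost. Given the starting time and state of a run, its requests are fixed. We may thus fix one certificate $(G,L)$ of size at most $m_j$ for all of them except the closing one.

For $j=J$, apply Lemma~\ref{lem:attempt} to the known parts of this certificate. Each attempt is abandoned with probability at most $\frac12$, so there are at most two attempts in expectation, and $C_J\le4F(m_J)+3$.

For $j<J$, write $K=K_j$. At each purchase, transfer the nodes of $L\cap[S\cup D]_s$ from $L$ to $G$. By Lemma~\ref{lem:ready}, the result is a certificate in the new state. By Lemma~\ref{lem:coarse}, applied to its known part, the purchase reduces $|L|$ by at least $\frac K{K+1}m_{j+1}=\frac{m_j}{K+1}$ in conditional expectation. The expected number of purchases until the next reset or the end of the run is therefore at most $K+1$. By Markov's inequality, that reset occurs with probability at most $\frac1K$. After a reset we return to the original certificate. In expectation the run thus makes at most $(K+1)\frac K{K-1}\le K+4$ purchases, and starts at most $K+5$ runs of level $j+1$. Hence
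\begin{equation*}
C_j\le(K_j+5)C_{j+1}+(K_j+4)K_jm_j+1,
\qquad\text{and so}\qquad
\frac{C_j}{m_j}\le\Bigl(1+\frac5{K_j}\Bigr)\frac{C_{j+1}}{m_{j+1}}+4K_j^2.
\end{equation*}
Since $\prod_j(1+5/K_j)\le e^5$, we obtain
\begin{equation*}
\frac{C_0}{m_0}\le e^5\Bigl(\frac{C_J}{m_J}+4\sum_{j<J}K_j^2\Bigr)=O(\log h+4^J)=O(\log h).
\end{equation*}

The division into level-$0$ runs depends only on the sequence. The requests of a closed level-$0$ run have rank greater than $2h$, so by Lemma~\ref{lem:replay} the optimum makes more than $h$ loads while serving them. Every level-$0$ run but the last is closed, and each costs the algorithm $O(h\log h)$ in expectation.
\end{proof}

In other words, once both sides may recompute, constant resource augmentation limits the value of knowing the future to a factor $O(\log h)$. Together, the two theorems also show that randomness is not needed for a bounded ratio. The argument is that of~\cite{BBKTW}, and is not constructive.

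\begin{corollary}
\label{cor:det}
In online pebbling with only loads charged, there exists a deterministic online algorithm with memory $O(h\log h)$ that is $O(\log^2h)$-competitive.
\end{corollary}
\begin{proof}
Let $H$ be the algorithm of Theorem~\ref{thm:linear}, with memory $h'=O(h)$. Let ALG be that of Theorem~\ref{thm:adaptive} for adversaries with memory $h'$. Any bounded adaptive strategy for choosing requests against ALG becomes an adaptive online adversary if it serves them with $H$. The requests do not depend on the coins of $H$. Averaging over those coins shows that ALG has expected cost at most $\rho\,\E[OPT]+a$ against every such strategy, with $\rho=O(\log^2h)$ and $a$ depending only on $h$.

Now consider the game in which a requester faces a server with the memory of ALG, and wins as soon as the server's cost exceeds $\rho\cdot OPT+a$. We may assume the server passes between memory contents in a cheapest way, so both players have finitely many options at each turn. By K\H{o}nig's lemma a winning strategy for the requester would have bounded length, and playing it against ALG would contradict the bound above. The server can therefore always move to a position from which the requester has no winning strategy. This is the required algorithm.
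\end{proof}

\section{Lower bounds for any resource augmentation}
\label{sec:lower}
In classical paging, doubling the memory makes the ratio constant. Here no amount of memory does so, since the difficulty lies in deciding how far back in the computation to load from.

\begin{theorem}
\label{thm:lower}
In online pebbling with only loads charged, for every finite $k\ge h$, every randomized algorithm with memory $k$ has ratio at least $\frac12\lfloor\log_2h\rfloor$ against adaptive online adversaries, and $\Omega(\log\log h)$ against oblivious ones. The first bound also holds for deterministic algorithms against $OPT$. Both hold even if every node has at most two operands.
\end{theorem}
\begin{proof}
Let $d=\lfloor\log_2h\rfloor-1$ and $\Delta=2(d+1)k$. Take $\Delta$ complete $\Delta$-ary trees, with roots at level $d$ and leaves at level $0$. Each tree vertex at level $i$ is a \emph{block} of $2^i$ nodes. The nodes of a root block are inputs. Every node of any other block is the end of a private \emph{chain} over the parent block: the $j^{th}$ node of the chain has as operands the $j^{th}$ node of the parent block and, if $j>1$, the previous node of the chain. The \emph{territory} of a block consists of its nodes and their chains. We first reveal the whole graph, at a cost independent of the number $n$ of requests that follow.

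Each of these requests names the leaf of a current root-to-leaf path. Holding any one block of that path, the adversary can serve the request for free: all the blocks of the path, plus one chain node, fit in $2^{d+1}\le h$ slots.

A \emph{visit} to a block lasts from its selection for the path until the next selection at its level. A visit is \emph{clean} if, when it starts, the algorithm holds no node of the block's territory. A level-$i$ visit is \emph{paid} once the algorithm has made $2^i$ loads in that territory during it. We claim that, if all current visits are clean, then one of them is paid when the request has been served.

To see this, call a visit \emph{full} if each node of its block has been in memory at some time during it. The level-$0$ visit is full, and a clean, full visit to a root is paid. If a clean, full visit to another block is unpaid, one of its chains received no load and was computed from beginning to end during the visit. Then the visit to the parent is full. Climbing the path proves the claim.

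\emph{Adaptive adversaries.} Since $\Delta>k$, we can always select blocks so that their visits are clean. After request $t$, let $\ell_t$ be the highest level with a paid visit, and select the blocks at levels $\ell_t,\dots,0$ anew. These paid visits are distinct, so the algorithm pays at least $\sum_t2^{\ell_t}\ge n$. For $0\le i\le d$, let adversary $i$ issue these requests and always hold the current level-$i$ block. Apart from a constant, it pays at most $2^i$ for each $t$ with $\ell_t\ge i$. Apart from a constant, the $d+1$ adversaries together thus pay at most $2\sum_t2^{\ell_t}$. One of them has expected cost at most $\frac2{d+1}$ times the algorithm's, plus a constant, and letting $n$ grow gives the bound. Against a deterministic algorithm these requests form a fixed sequence.

\emph{Oblivious adversaries.} Start with a uniformly random path. After each request draw an independent $\ell\in\{0,\dots,d\}$ with $\Pr[\ell\ge i]=2^{-i}$, and select the blocks at levels $\ell,\dots,0$ anew, each uniformly among its $\Delta$ options. At any given request, some current visit is unclean with probability at most $(d+1)k/\Delta=\frac12$. By the claim, at least $\frac n2$ requests in expectation end with a paid visit on the path. Once paid, a level-$i$ visit lasts at most $2^i$ requests in expectation, counting the current one, and it has cost $2^i$ loads. The algorithm's expected cost is therefore at least $\frac n2$.

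An offline algorithm can serve a level-$i$ visit either by loading its block or by serving its child visits recursively, whichever is cheaper. Let $2^ix_i$ be the resulting cost for a visit continued to its natural end, and $\mu_i=\E x_i>0$. Then $x_0=1$ and $x_i=\min\{1,T\}$, where $T$ is half the sum of $N$ independent copies of $x_{i-1}$, and $N$ is independent of them with $\Pr[N\ge t]=2^{1-t}$. As $\E N=2$,
\begin{equation*}
\mu_i=\mu_{i-1}-\E\max\{T-1,0\}.
\end{equation*}
Take $t=\lceil8/\mu_d\rceil$. A sum of $t$ copies of $x_{i-1}$ has mean at least $8$ and variance at most its mean. By Chebyshev's inequality it is at least $4$ with probability at least $\frac12$. Hence $\Pr[T\ge2]\ge2^{-t}$, and $\mu_i\le\mu_{i-1}-2^{-t}$. It follows that $d\,2^{-t}\le1$, so $\mu_d=O(1/\log d)$ for large $d$. In expectation at most $1+n2^{-d}$ root visits begin, so $\E[OPT]$ is at most $n\mu_d$ plus a constant. The ratio is thus at least $\frac1{2\mu_d}=\Omega(\log\log h)$.
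\end{proof}

By Theorems~\ref{thm:adaptive} and~\ref{thm:lower}, there is a constant $c$ such that the optimal ratio against adaptive online adversaries is $\Theta(\log h)$ for every $k\ge c\,h\log h$.

\section{Paying for stores}
\label{sec:stores}
The original game of Hong and Kung also charges for writes. A computed node can be loaded only if it has previously been \emph{stored} from memory, at cost $1$. This favours the offline algorithm, which stores only what it will need. The ratio remains independent of the computation, but becomes nearly linear in $h$.

\begin{theorem}
\label{thm:stores}
If both loads and stores cost $1$, there is a randomized online algorithm with memory $O(h)$ that is $O(h\log h)$-competitive against oblivious adversaries. No randomized online algorithm with finite memory has ratio below $\frac{h-2}6$ against them.
\end{theorem}
\begin{proof}
Simulate the algorithm of Theorem~\ref{thm:linear}, with memory $k=O(h)$. Divide its moves into periods of $k$ loads. Store its whole memory at the start of each period, and store every node it loads. By Lemma~\ref{lem:replay}, each node it computes lies in $[A]_k$ for a set $A$ of at most $2k$ nodes that are inputs or already stored. To simulate a later load of that node, load $A$ into separate slots and recompute it. This takes memory $4k$ and costs at most $2k+2$ per simulated load, including all stores. Charging for stores cannot lower $OPT$, so the upper bound follows.

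For the lower bound, let the algorithm have memory $k$, and take $N\ge4k$ and $Q=Nh$. Reveal $N$ \emph{groups} in turn. Each consists of $h-2$ inputs followed by $4h^2$ private chains over them, as in Theorem~\ref{thm:lower}. Then request $Q$ chain ends, independently and uniformly at random. The optimum loads each input once and stores the chain ends that will be requested, for a total cost of at most $N(h-2)+2Q\le3Q$.

Consider one of the last $Q$ requests, and suppose the algorithm has so far made fewer than $Qh$ stores. The chosen group has a node in memory with probability at most $\frac14$. There are $4Qh$ chains, so the chosen chain has a stored node with probability at most $\frac14$. If neither happens, the algorithm must load all $h-2$ inputs of the group. Letting $\pi$ be the probability that it ever reaches $Qh$ stores, its expected cost is at least
\begin{equation*}
\pi Qh+(1-\pi)Q\,\frac{h-2}2\ge Q\,\frac{h-2}2.
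\end{equation*}
Letting $N$ grow proves the theorem.
\end{proof}

\section{Conclusions}
\label{sec:end}
Paging departs from the Hong-Kung model both by charging for newly computed data and by forbidding their recomputation. Undoing the first change alone destroys competitiveness~\cite{PS26}. Undoing both restores it, without hints from the programmer, without assumptions of locality, and against an optimum that can be far cheaper than LFD. Against that optimum, however, resource augmentation no longer buys a constant ratio.

In particular, a deterministic program that incurs $Q$ zero-in misses on an Ideal Cache of $h$ pages, counting those on all external data, can be executed online in $O(h)$ pages with $O((Q+h)\log h)$ expected loads. This does not rehabilitate LRU, to which the lower bound of~\cite{PS26} still applies. Our algorithms know $h$, remember the whole computation graph, and may spend a very long time deciding and recomputing. They show what an online policy can achieve in I/O, the measure that the pebble game isolates, and are not proposed as practical policies.

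Some gaps remain. With only loads charged, the optimal ratio against oblivious adversaries lies between $\Omega(\log\log h)$ and $O(\log h)$, and the deterministic one between $\Omega(\log h)$ and $O(\log^2h)$. We also do not know whether memory $O(h)$ suffices for a logarithmic ratio against adaptive online adversaries.

\begin{thebibliography}{99}

\bibitem{AAABN}
N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor.
A general approach to online network optimization problems.
\emph{ACM Trans. Algorithms}, 2(4), 2006.

\bibitem{BBKTW}
S.~Ben-David, A.~Borodin, R.~Karp, G.~Tardos, and A.~Wigderson.
On the power of randomization in on-line algorithms.
\emph{Algorithmica}, 11(1), 1994.

\bibitem{BGRS}
M.~Bern, D.~H. Greene, A.~Raghunathan, and M.~Sudan.
On-line algorithms for locating checkpoints.
\emph{Algorithmica}, 11(1), 1994.

\bibitem{BH13}
G.~E. Blelloch and R.~Harper.
Cache and I/O efficient functional algorithms.
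In \emph{Proc. POPL}, 2013.

\bibitem{CJMW}
Y.~Cheng, Z.~Jiang, K.~Munagala, and K.~Wang.
Group fairness in committee selection.
In \emph{Proc. EC}, 2019.

\bibitem{FLPR}
M.~Frigo, C.~E. Leiserson, H.~Prokop, and S.~Ramachandran.
Cache-oblivious algorithms.
In \emph{Proc. FOCS}, 1999.

\bibitem{GVY96}
N.~Garg, V.~V. Vazirani, and M.~Yannakakis.
Approximate max-flow min-(multi)cut theorems and their applications.
\emph{SIAM J. Comput.}, 25(2), 1996.

\bibitem{HK81}
J.-W. Hong and H.~T. Kung.
I/O complexity: The red-blue pebble game.
In \emph{Proc. STOC}, 1981.

\bibitem{DTR}
M.~Kirisame, S.~Lyubomirsky, A.~Haan, J.~Brennan, M.~He, J.~Roesch, T.~Chen, and Z.~Tatlock.
Dynamic tensor rematerialization.
In \emph{Proc. ICLR}, 2021. arXiv:2006.09616.

\bibitem{LR99}
T.~Leighton and S.~Rao.
Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms.
\emph{J. ACM}, 46(6), 1999.

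\bibitem{Mey05}
A.~Meyerson.
The parking permit problem.
In \emph{Proc. FOCS}, 2005.

\bibitem{PS26}
E.~Peserico and M.~Scquizzato.
Is competitive online paging an artifact?
arXiv:2606.23955, 2026.

\bibitem{SU70}
R.~Sethi and J.~D. Ullman.
The generation of optimal code for arithmetic expressions.
\emph{J. ACM}, 17(4), 1970.

\bibitem{ST85}
D.~D. Sleator and R.~E. Tarjan.
Amortized efficiency of list update and paging rules.
\emph{Commun. ACM}, 28(2), 1985.

\end{thebibliography}

\end{document}
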